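# Let the Anchors Pay for the Residual: Near-Optimal Dimension-Free Rates for Gradient Embedding Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Embedding Perturbation (GEP) uses public anchor examples to split private gradients into a low-dimensional embedding and a residual. Its excess risk bound contains the largest residual multiplied by the square root of the model dimension. We remove both the maximum and the dimension. Suppose that $m$ random records out of $n$ are public, and that at each parameter the gradients lie within root-mean-square distance $r$ of a $k$-dimensional subspace. This subspace is unknown and may move with the parameter. For convex Lipschitz losses we obtain $(\epsilon,\delta)$-differential privacy with excess empirical risk
$$\tilde O\Big(\frac{\sqrt k}{n\epsilon}+\frac{\sqrt k}{m}+\frac{r}{\sqrt m}\Big).$$
For $\beta$-smooth losses, a polynomial-time algorithm attains this rate, plus $\beta/m$, in $O(\log m)$ passes over the data. A lower bound shows that all three terms are needed in high dimension.

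## 1 Introduction

Differential privacy (DP) limits what a trained model reveals about any one training record. The usual way to obtain it is to add Gaussian noise to the gradients. For a convex Lipschitz problem with $n$ records and $p$ parameters, this costs an excess risk of order $\sqrt p/(n\epsilon)$, which is unavoidable in the worst case (Bassily et al., 2014). The guarantee is empty once $p\ge(n\epsilon)^2$.

Gradients are often close to a low-dimensional subspace. The GEP algorithm of Yu et al. (2021) estimates a $k$-dimensional subspace from $m$ non-sensitive *anchor* examples. It then adds separate noise to the components inside and outside that subspace. If every residual met during training has norm at most $r_{\max}$, the proof of their main utility result, Theorem 3.3, gives for smooth convex losses the excess risk¹
$$O\Big(\frac{(\sqrt k+r_{\max}\sqrt p)\sqrt{\log(1/\delta)}}{n\epsilon}\Big).\tag{1}$$

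This bound still grows with $p$. It also needs the largest residual along the trajectory, while their analysis of the anchors controls the mean squared residual at a fixed parameter. Yu et al. note that the theorem therefore gives no explicit gain over ordinary gradient perturbation, and they leave a guarantee based on the expected residual open. This leads to the question:

*If gradients are close to a moving subspace only on average, what is the best risk attainable with $m$ anchors?*

We answer it up to logarithmic factors in high dimension. The private data are used for the embedding, and the residual is estimated from the anchors. With $b$ anchors, its error is $O(\sqrt k/b+r/\sqrt b)$, where $r$ is the root-mean-square distance to the best subspace. This estimate requires anchors independent of the current parameter, and splitting them among polynomially many steps would destroy the rate. We give two ways to finish training with only $O(\log m)$ batches.

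Our contributions are as follows.

1. For smooth losses, we replace the residual term of (1) by $(\sqrt k+\beta)/m+r/\sqrt m$, in polynomial time (Theorem 3.4). No eigengap or fixed subspace is assumed.
2. We remove smoothness at the price of a factor $\sqrt{\log m}$ in the privacy term (Theorem 3.5). This algorithm is not known to be efficient.
3. We prove a lower bound that matches up to logarithms (Theorem 4.1). It holds in every dimension if $r^2\ge k/m$, and in sufficiently high dimension otherwise.
4. We extend the dimension-free guarantee to randomly labeled anchors (Appendix A).

For example, take constant $k$ and $\beta$, $m\le n\epsilon\le\sqrt p$, and residuals of norm $m^{-1/2}$. Both (1) and training on the anchors alone give $m^{-1/2}$, up to logarithms. Our bound is $\tilde O(1/m)$.

¹ *The printed theorem uses the time average of the squared largest residual and takes $T=n\beta\epsilon/\sqrt p$ steps. That choice leaves an optimization error of order $\sqrt p/(n\epsilon)$ in the last display of its proof. Optimizing that display over $T$ gives (1).*

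### 1.1 Related work

Earlier analyses of private learning with public data fall into two groups. The first uses gradient subspaces. Under an eigengap, Zhou et al. (2021) obtain a bound of the form $k/(n\epsilon)+\gamma_2\log p/\sqrt m$, where $\gamma_2$ is a chaining complexity of the set of iterates. Kairouz et al. (2021) need the accumulated gradients to have low rank. Gu et al. (2023) bound the residual of GEP by a subspace distance and inherit the factor $\sqrt p$. Our dependence on $m$ is faster than $m^{-1/2}$, and our rank condition concerns one parameter at a time.

The second group studies minimax rates without gradient structure (Lowy et al., 2024; Ullah et al., 2024). There it is essentially optimal either to discard the private data or to treat all data as private. Our results quantify the gain over both strategies under approximate low rank. Without public data, exploiting an unknown covariance can itself require a dependence on dimension (Gaucher et al., 2026).

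Our one-step estimate is closest to work on quadrature. Chatalic et al. (2022) approximate a mean within the span of random samples at the rate of Lemma 3.3, up to logarithms. Hayakawa (2026) and Neumayer et al. (2026) study positive weights. We need weights that are both positive and nearly uniform, and we prove the required statement directly. Other borrowed techniques are credited where they appear.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $O$ and $\lesssim$ hide absolute constants.

The parameter set $\Theta$ is a nonempty closed convex subset of the unit ball of $\mathbb R^p$. Every loss $\ell(\cdot;z)$ is convex and 1-Lipschitz on $\mathbb R^p$. For a dataset $D=(z_1,\dots,z_n)$, let $L(\theta)=\frac1n\sum_i\ell(\theta;z_i)$, and let $\theta_*$ minimize $L$ over $\Theta$.

The anchors are the records indexed by a uniformly random set $\mathcal I\subseteq[n]$ of size $m$. By exchangeability, this covers the model in Section 3.2 of Yu et al., where anchor and private examples are i.i.d. Expectations include the choice of $\mathcal I$.

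**Definition 1 (Privacy; Dwork et al., 2006).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if, for every $\mathcal I$, every $D,D'$ differing in one record outside $\mathcal I$, and every event $E$,
$$\Pr[\mathcal M(D,\mathcal I)\in E]\le e^\epsilon\Pr[\mathcal M(D',\mathcal I)\in E]+\delta.$$

**Definition 2 (Redundancy).** Let $k\ge1$ and $0\le r\le1$. The dataset is $(k,r)$-*redundant* if, for every $\theta\in\Theta$ and all $g_i\in\partial\ell(\theta;z_i)$, some subspace $V$ of dimension at most $k$ satisfies
$$\frac1n\sum_i\operatorname{dist}(g_i,V)^2\le r^2.$$

Equivalently, the eigenvalues of the uncentered gradient covariance beyond the $k$th sum to at most $r^2$. We use this condition only for utility. Privacy holds on all datasets.

**Anchor draws.** The anchors provide $m$ independent uniform draws from $D$. Put them in random order. When $d$ distinct indices have been drawn, repeat a uniformly chosen one with probability $d/n$, and otherwise take the next unused anchor. That anchor is uniform among the $n-d$ unseen indices, so every draw is uniform on $[n]$ given the past.

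**Parameters.** In the upper bounds we assume $m\ge256$, since otherwise any point of $\Theta$ satisfies them. Let $\delta\in(0,1)$ and $0<\epsilon\le2\log(1/\delta)$, and put
$$\sigma=\frac{8\sqrt{\log(1/\delta)}}{n\epsilon},\qquad J=\lfloor\log_2m\rfloor-1,\qquad b_j=\Big\lfloor\frac m{4j^2}\Big\rfloor\quad(1\le j\le J).$$
Then $b_j\ge m/(8j^2)$ and $\sum_jb_j\le m/2$.

## 3 Gradient embedding perturbation with anchored residuals

Section 3.1 describes one gradient release and its privacy. Section 3.2 bounds the error in the residual. Section 3.3 gives the learning algorithms. Deferred proofs are in Appendix B.

### 3.1 The algorithm and its privacy analysis

> **Algorithm 1: Anchored GEP**
>
> **Input:** parameter $\theta$, batch size $b$, noise level $\tau$.
>
> 1. Compute the gradients $X_1,\dots,X_b$ at $\theta$ of $b$ new anchor draws. Let $\bar X$ be their mean.
> 2. Let $\Pi$ project onto the top $\min(2k,p)$ eigenvectors of $\sum_iX_iX_i^\top$.
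> 3. Release $y=\nabla L(\theta)+\xi$, where $\xi\sim\mathcal N(0,\tau^2I)$.
> 4. Return $\tilde v=\Pi y+(I-\Pi)\bar X$.

Only step 3 reads private records, and its query has sensitivity $2/n$. The following standard accounting covers all our algorithms.

**Theorem 3.1.** Suppose an algorithm reads private records only through adaptive queries of $\ell_2$-sensitivity at most $2/n$. Suppose these are labeled $1,\dots,J$ in some fixed order, and query $j$ receives noise $\mathcal N(0,j^2\sigma^2I)$. Then the algorithm is $(\epsilon,\delta)$-DP.

*Proof.* We use three facts from Mironov (2017). A Gaussian release with sensitivity $\Delta$ and standard deviation $\tau$ has Rényi privacy loss $q\Delta^2/(2\tau^2)$ at order $q>1$. These losses add under adaptive composition. A total loss $\gamma$ implies $(\gamma+\log(1/\delta)/(q-1),\delta)$-DP.

Here $\gamma\le4q/(n\sigma)^2=q\epsilon^2/(16\log(1/\delta))$. Taking $q=1+2\log(1/\delta)/\epsilon$ gives a privacy parameter of at most $\epsilon/4+\epsilon/2$. ∎

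### 3.2 An analysis of the anchored residual

A small change of weights cancels most of the sampling error along the leading directions.

**Lemma 3.2.** Let $Y_1,\dots,Y_b$ be i.i.d. centered vectors with $\|Y_i\|\le2$. Suppose $\mathbb E\operatorname{dist}(Y_i,V)^2\le r^2$ for a subspace $V$ of dimension at most $k$. There is $a\in[-\frac12,\frac12]^b$, depending on the sample, such that
$$\mathbb E\|a\|^2\le8k,\qquad \mathbb E\Big\|\sum_i(1+a_i)Y_i\Big\|^2\le768k+4br^2.$$

Centering does not increase the mean squared distance to a subspace. The lemma therefore applies to the centered gradients of anchor draws from a redundant dataset. Our algorithms never compute $a$.

**Lemma 3.3.** For differentiable losses, a $(k,r)$-redundant dataset and fixed $\theta\in\Theta$, Algorithm 1 satisfies
$$\mathbb E\|\tilde v-\nabla L(\theta)\|\le\tau\sqrt{2k}+\frac{56\sqrt k}b+\frac{10r}{\sqrt b}.$$

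*Proof.* Let $g=\nabla L(\theta)$ and let $X$ have columns $X_i$. The error is $\Pi\xi+(I-\Pi)(\bar X-g)$, and $\mathbb E\|\Pi\xi\|\le\tau\sqrt{2k}$.

Apply Lemma 3.2 to $Y_i=X_i-g$. Put $W=\sum_i(1+a_i)\ge b/2$ and $w=(\mathbf 1+a)/W$. Then
$$\bar X-g=(Xw-g)-X(w-\mathbf 1/b),\qquad \mathbb E\|Xw-g\|\le\tfrac2b\sqrt{768k+4br^2}.$$
If $\bar a$ is the mean of the $a_i$, then $w_i-1/b=(a_i-\bar a)/W$. Hence $\|w-\mathbf 1/b\|\le2\|a\|/b$.

The eigenvalues of $XX^\top$ beyond the $k$th sum to at most $\sum_i\operatorname{dist}(X_i,V)^2$. The $(2k+1)$st is at most $1/k$ times this sum, so $\mathbb E\|(I-\Pi)X\|^2\le br^2/k$. By Cauchy–Schwarz,
$$\mathbb E\|(I-\Pi)X(w-\mathbf 1/b)\|\le\frac2b\sqrt{\frac{br^2}k}\sqrt{8k}\le\frac{6r}{\sqrt b}.$$
Adding the three bounds proves the claim. ∎

### 3.3 Private learning with anchored residuals

For smooth losses, one released gradient can serve many steps, because single anchor draws can track how the gradient changes. This is variance reduction (Johnson & Zhang, 2013; Xiao & Zhang, 2014) with the doubling epochs of Allen-Zhu & Yuan (2016).

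> **Algorithm 2: Private learning with smooth losses**
>
> Choose $\theta_0\in\Theta$. Set $c_J=\theta_0$, $t=0$ and $\eta=1/(24\beta)$. For $j=J,J-1,\dots,1$:
>
> 1. Run Algorithm 1 on $(c_j,b_j,j\sigma)$ to obtain $\tilde v_j$.
> 2. Repeat $T_j=2^{J-j}$ times: take a new anchor draw $z$, set
> $$v_t=\tilde v_j+\nabla\ell(\theta_t;z)-\nabla\ell(c_j;z),\qquad\theta_{t+1}=\operatorname{Proj}_\Theta(\theta_t-\eta v_t),$$
> and increase $t$ by one.
> 3. Let $c_{j-1}$ be the mean of the $T_j$ iterates just produced.
>
> Return the mean $\bar\theta$ of $\theta_1,\dots,\theta_T$, where $T=2^J-1$.

Since $T\le m/2$, at most $m$ draws are used. The algorithm does not need to know $r$.

**Theorem 3.4.** Suppose each loss is also $\beta$-smooth, with $\beta>0$. Algorithm 2 is $(\epsilon,\delta)$-DP and evaluates $O(n\log m)$ gradients. On every $(k,r)$-redundant dataset,
$$\mathbb EL(\bar\theta)-L(\theta_*)=O\Big(\frac{\sqrt{k\log(1/\delta)}}{n\epsilon}+\frac{\sqrt k+\beta}m+\frac r{\sqrt m}\Big).$$

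**Remark 1 (Population risk).** Suppose the records are i.i.d., $m\le n/2$, and only the *population* gradient covariance has eigenvalue tail at most $r^2$ at each $\theta$. In epoch $j$, replace $\nabla L$ by the mean gradient of $n_j=\lfloor n/(4j^2)\rfloor$ unused private records, and take $\tau=\sigma n/n_j\le8j^2\sigma$. Each private record enters one release, so privacy holds. The error in Lemma 3.3 increases by at most $n_j^{-1/2}$. The same proof then bounds the excess population risk by the rate of Theorem 3.4 plus $O(n^{-1/2})$.

Without smoothness, the variance of the correction in step 2 need not shrink. We instead release a noisy regularized minimizer, as in output perturbation (Chaudhuri et al., 2011), and use the anchors to denoise it.

By Lemma 3.2, some reweighting of the anchor losses has almost the same regularized minimizer as $L$. The weights are positive, so the reweighted loss is convex. They are nearly uniform, so locating good weights under a Gaussian prior costs only $O(k\log m)$ in relative entropy. We combine this with the localization scheme of Feldman et al. (2020).

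> **Algorithm 3: Private learning without smoothness**
>
> Choose $\theta_0\in\Theta$. Set $\alpha=\sigma\sqrt{k\log m}+\sqrt k/m+r/\sqrt m$ and $\nu^2=1/(64\log m)$. For $j=1,\dots,J$:
>
> 1. Set $\lambda_j=4^j\alpha$ and $\tau_j=j\sigma/\lambda_j$. Compute
> $$x_j=\arg\min_{\theta\in\Theta}\ L(\theta)+\tfrac{\lambda_j}2\|\theta-\theta_{j-1}\|^2,$$
> and release $y_j\sim\mathcal N(x_j,\tau_j^2I)$.
> 2. Take new anchor draws $z'_1,\dots,z'_{b_j}$. For $w\in\mathbb R^{b_j}$, put $w_i^+=\max(w_i,\frac14)$ and
> $$\vartheta(w)=\arg\min_{\theta\in\Theta}\ \frac{\sum_iw_i^+\ell(\theta;z_i')}{\sum_iw_i^+}+\tfrac{\lambda_j}2\|\theta-\theta_{j-1}\|^2.$$
> 3. With the prior $\pi=\mathcal N(\mathbf 1,\nu^2I)$, set
> $$\theta_j=\frac{\int\vartheta(w)\,e^{-\|\vartheta(w)-y_j\|^2/(4\tau_j^2)}\,\pi(dw)}{\int e^{-\|\vartheta(w)-y_j\|^2/(4\tau_j^2)}\,\pi(dw)}.$$
>
> Return $\theta_J$.

**Theorem 3.5.** Algorithm 3 is $(\epsilon,\delta)$-DP. On every $(k,r)$-redundant dataset,
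$$\mathbb EL(\theta_J)-L(\theta_*)=O\Big(\frac{\sqrt{k\log m\,\log(1/\delta)}}{n\epsilon}+\frac{\sqrt k}m+\frac r{\sqrt m}\Big).$$

**Remark 2.** Bound (1) can be smaller on particular instances, for example when the anchors span all gradients exactly. One can run GEP and our algorithm with budget $(\epsilon/3,\delta/2)$ each, and compare the two outputs with the Laplace mechanism. The difference of their risks has sensitivity $4/n$. This attains the smaller of the two bounds up to constants and an additive $O(1/(n\epsilon))$.

## 4 Optimality

**Theorem 4.1.** There are absolute constants $c,C>0$ for which the following holds. Let $\epsilon\le1$, $0<r\le1$, $\delta\le cr^2/n$ and $1\le m\le cn$. Suppose that
$$r^2\ge k/m\qquad\text{or}\qquad p\ge Ckn^2/r^4.$$
Let $\Theta$ be the unit ball and $\ell(\theta;z)=-\langle\theta,z\rangle$, with $\|z\|\le1$. For every $(\epsilon,\delta)$-DP algorithm with output in $\Theta$, some $(k,r)$-redundant dataset has expected excess risk at least
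$$c\,\min\Big\{\frac1{\sqrt m},\ \ \frac{\sqrt p}{n\epsilon},\ \ \frac{\sqrt k}{n\epsilon}+\frac{\sqrt k}m+\frac r{\sqrt m}\Big\}.\tag{2}$$

Stochastic gradient descent on the anchor draws attains the first entry. Ordinary gradient perturbation attains the second up to $\sqrt{\log(1/\delta)}$, and Section 3 gives the third.

Under the conditions of Theorem 4.1, (2) is therefore the minimax rate for convex Lipschitz losses up to a factor $O(\sqrt{\log(2m)\log(1/\delta)})$. For $\beta$-smooth losses with $\beta\le\sqrt k$, the gap is $O(\sqrt{\log(1/\delta)})$ and the algorithms run in polynomial time.

## 5 Conclusion

Estimating the residual from the anchors gives a guarantee for GEP that has no dimension factor, depends on the average residual, and accounts for every anchor used. The resulting rate is minimax optimal up to logarithms in high dimension. We do not know whether Theorem 3.5 can be attained in polynomial time. Our lower bound also leaves open the case of moderate $p$ with $r^2<k/m$.

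## A Anchors with random labels

Yu et al. observe experimentally that anchors need not be correctly labeled. To model this, let the $m$ anchor draws be i.i.d. from a distribution $Q\ge P_D/\kappa$, where $P_D$ is the empirical distribution of $D$ and $\kappa\ge1$. One example takes the features of a random record and a uniform label out of $\kappa$ classes. As before, the anchors are held fixed in the definition of privacy.

**Theorem A.1.** Let $\bar\sigma=\sigma\sqrt{\log m}$. In this model, some $(\epsilon,\delta)$-DP algorithm has expected excess risk $O(\alpha_\kappa)$ on every $(k,r)$-redundant dataset, where
$$\alpha_\kappa=\bar\sigma\sqrt k+\sqrt{r\bar\sigma}+\frac{\kappa\sqrt k}m+r\sqrt{\frac\kappa m}.$$

The proof is in Appendix B.5. We do not claim that this bound is optimal.

## B Missing proofs

### B.1 Proof of Lemma 3.2

We use bounded calibration weights (Deville & Särndal, 1992) and a leave-one-out argument in the spirit of Mourtada & Rosasco (2022).

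Let $\Lambda=192+br^2/k$. Let $\psi$ clip a real number to $[-\frac12,\frac12]$, and define the convex function $\phi(t)=t+\int_0^t\psi$. Let $u$ minimize
$$\sum_i\phi(\langle u,Y_i\rangle)+\tfrac\Lambda2\|u\|^2.$$
Put $t_i=\langle u,Y_i\rangle$ and $a_i=\psi(t_i)$. Then $a_it_i\ge a_i^2$, and stationarity gives
$$\sum_i(1+a_i)Y_i=-\Lambda u.\tag{3}$$

Let $u^{(i)}$ be the minimizer with term $i$ deleted, and put $\Delta_i=\langle u^{(i)}-u,Y_i\rangle$. By independence, $\mathbb E\langle u^{(i)},Y_i\rangle=0$. Taking the inner product of (3) with $u$ therefore gives
$$\mathbb E\Big[\Lambda\|u\|^2+\sum_ia_it_i\Big]=-\mathbb E\sum_it_i=\mathbb E\sum_i\Delta_i.\tag{4}$$

Subtracting the stationarity equations of $u$ and $u^{(i)}$ gives
$$H_i(u^{(i)}-u)=(1+a_i)Y_i,\qquad H_i=\Lambda I+\sum_{l\ne i}c_{il}Y_lY_l^\top.$$
Here $c_{il}\in[0,1]$ is the difference quotient of $\psi$ between $t_l$ and $\langle u^{(i)},Y_l\rangle$, taken to be 1 if the two coincide. It follows that $\|u^{(i)}-u\|\le3/\Lambda$, and so
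$$|\langle u^{(i)}-u,Y_l\rangle|\le6/\Lambda\le1/32\quad\text{for all }i,l.\tag{5}$$

Let $U=\{l:|t_l|\le\frac14\}$ and $A=\sum_{l\in U}Y_lY_l^\top$. If $i\notin U$, then $a_it_i\ge1/16$, and (5) gives $\Delta_i\le a_it_i/2$.

Now let $i\in U$. By (5), $c_{il}=1$ for all $l\in U\setminus\{i\}$. Since $Y_iY_i^\top\preceq4I$,
$$H_i\succeq\Lambda I+A-Y_iY_i^\top\succeq(1-4/\Lambda)(\Lambda I+A).$$
Thus $\Delta_i=(1+a_i)Y_i^\top H_i^{-1}Y_i\le2Y_i^\top(\Lambda I+A)^{-1}Y_i$. The eigenvalues of $A$ beyond the $k$th sum to at most $R=\sum_i\operatorname{dist}(Y_i,V)^2$, so
$$\sum_{i\in U}\Delta_i\le2\operatorname{tr}\big(A(\Lambda I+A)^{-1}\big)\le2(k+R/\Lambda).$$

Substituting both cases into (4) yields
$$\mathbb E\Big[\Lambda\|u\|^2+\tfrac12\sum_ia_it_i\Big]\le2(k+br^2/\Lambda)\le4k.$$
Hence $\mathbb E\|a\|^2\le8k$. By (3), the second quantity in the lemma equals $\Lambda^2\mathbb E\|u\|^2\le4k\Lambda=768k+4br^2$. ∎

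### B.2 Proof of Theorem 3.4

Privacy follows from Theorem 3.1. The algorithm computes $J$ full gradients and $O(m)$ individual ones.

Let $G(\theta)=L(\theta)-L(\theta_*)$, which lies in $[0,2]$ on $\Theta$. A convex $\beta$-smooth function $f$ satisfies
$$\|\nabla f(x)-\nabla f(y)\|^2\le2\beta\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).$$
Averaging over the records and using $\langle\nabla L(\theta_*),\theta-\theta_*\rangle\ge0$ gives
$$\frac1n\sum_i\|\nabla\ell(\theta;z_i)-\nabla\ell(\theta_*;z_i)\|^2\le2\beta G(\theta).$$

In epoch $j$, write $v_t=\nabla L(\theta_t)+e_j+\zeta_t$, where $e_j=\tilde v_j-\nabla L(c_j)$. Given the past, $\zeta_t$ is centered and has second moment at most $4\beta(G(\theta_t)+G(c_j))$. The draws used for $\tilde v_j$ are independent of $c_j$, so Lemma 3.3 gives
$$\mathbb E\|e_j\|\lesssim j^2\alpha_0,\qquad\alpha_0=\sigma\sqrt k+\sqrt k/m+r/\sqrt m.$$

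Let $d_t=\|\theta_t-\theta_*\|^2$ and $h_t=\|\theta_{t+1}-\theta_t\|^2$. Smoothness with convexity, optimality of the projection, and Young's inequality give, respectively,
$$G(\theta_{t+1})\le\langle\nabla L(\theta_t),\theta_{t+1}-\theta_*\rangle+\tfrac\beta2h_t,$$
$$\langle v_t,\theta_{t+1}-\theta_*\rangle\le\tfrac1{2\eta}(d_t-d_{t+1}-h_t),$$
$$-\langle e_j+\zeta_t,\theta_{t+1}-\theta_*\rangle\le2\|e_j\|-\langle\zeta_t,\theta_t-\theta_*\rangle+\eta\|\zeta_t\|^2+\tfrac1{4\eta}h_t.$$
With $\eta=1/(24\beta)$, the total coefficient of $h_t$ is negative. Adding and taking expectations,
$$\mathbb EG(\theta_{t+1})\le12\beta\,\mathbb E(d_t-d_{t+1})+\tfrac16\mathbb E\big[G(\theta_t)+G(c_j)\big]+2\mathbb E\|e_j\|.\tag{6}$$

Let $\Gamma=\sum_{t=1}^T\mathbb EG(\theta_t)$. Then $\sum_{t=0}^{T-1}\mathbb EG(\theta_t)\le\Gamma+2$. The first epoch has length one, and each later epoch is twice as long as its predecessor. Jensen's inequality therefore gives $\sum_jT_j\mathbb EG(c_j)\le2+2\Gamma$. Summing (6),
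$$\Gamma\le48\beta+\tfrac16(3\Gamma+4)+2\sum_jT_j\mathbb E\|e_j\|.$$
Finally, $T\ge m/8$ and $T_j/T\le2^{1-j}$, so
$$\mathbb EG(\bar\theta)\le\frac\Gamma T\lesssim\frac{\beta+1}m+\alpha_0\sum_jj^22^{-j}\lesssim\frac\beta m+\alpha_0.\qquad∎$$

### B.3 Proof of Theorem 3.5

We first recall two known facts, with proofs.

**Lemma B.1 (Stability).** Let $f,f'$ be convex on $\mathbb R^p$. Let $x$ and $x'$ minimize $f+\frac\lambda2\|\cdot-c\|^2$ and $f'+\frac\lambda2\|\cdot-c\|^2$ over $\Theta$. Let $g\in\partial f(x)$ certify optimality, meaning that $\langle g+\lambda(x-c),\theta-x\rangle\ge0$ on $\Theta$. Then $\|x-x'\|\le\|g-g'\|/\lambda$ for every $g'\in\partial f'(x)$.

*Proof.* Optimality of $x'$ and monotonicity of $\partial f'$ give $\langle g'+\lambda(x'-c),x-x'\rangle\ge0$. Adding the certificate at $\theta=x'$ gives $\lambda\|x-x'\|^2\le\langle g-g',x'-x\rangle$. ∎

**Lemma B.2 (Leung & Barron, 2006; Dalalyan & Tsybakov, 2008).** Let $y=x+\xi$ with $\xi\sim\mathcal N(0,\tau^2I)$. Let $\vartheta$ be a bounded measurable map and $\pi$ a prior. Define $\hat\rho(dw)\propto e^{-\|\vartheta(w)-y\|^2/(4\tau^2)}\pi(dw)$ and $\hat\theta=\int\vartheta\,d\hat\rho$. For every distribution $\rho$ not depending on $\xi$,
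$$\mathbb E\|\hat\theta-x\|^2\le\int\|\vartheta-x\|^2d\rho+4\tau^2\mathrm{KL}(\rho\|\pi).$$

*Proof.* The Gibbs variational principle gives
$$\int\|\vartheta-y\|^2d\hat\rho\le\int\|\vartheta-y\|^2d\rho+4\tau^2\mathrm{KL}(\rho\|\pi).$$
With $v=\int\|\vartheta-\hat\theta\|^2d\hat\rho$, the left side equals $\|\hat\theta-x\|^2+v-2\langle\xi,\hat\theta-x\rangle+\|\xi\|^2$. Differentiation gives $\operatorname{div}_y\hat\theta=v/(2\tau^2)$. Gaussian integration by parts then gives $2\mathbb E\langle\xi,\hat\theta-x\rangle=\mathbb Ev$. Take expectations and cancel $\mathbb E\|\xi\|^2$. ∎

**Privacy.** A subgradient of $L$ is an average of individual subgradients. By Lemma B.1, the query $\lambda_jx_j$ has sensitivity $2/n$ given $\theta_{j-1}$. Theorem 3.1 applies.

**One round.** Condition on the rounds before $j$, and write $b=b_j$. Choose individual subgradients at $x_j$ whose average $g$ certifies its optimality. Let $V$ be the corresponding subspace from Definition 2.

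Let $Y_i$ be the chosen subgradient of the $i$th new draw, minus $g$. Let $M$ have columns $Y_i$, and put $R=\sum_i\operatorname{dist}(Y_i,V)^2$. Since $\sum_iw_i^+\ge b/4$, Lemma B.1 gives
$$\|\vartheta(w)-x_j\|\le\frac{4\|Mw^+\|}{\lambda_jb}.\tag{7}$$

Take $a$ from Lemma 3.2, and let $\Pi_V$ project onto $V$. Let $P$ project $\mathbb R^b$ onto the row space of $\Pi_VM$, which has dimension at most $k$. Define
$$\rho=\mathcal N\big(\mathbf 1+a,\ \nu^2(I-P+P/m)\big).$$
The formula for Gaussian relative entropy gives
$$\mathrm{KL}(\rho\|\pi)=\frac{\|a\|^2}{2\nu^2}+\frac{\operatorname{rank}P}2\Big(\frac1m-1+\log m\Big)\le\big(32\|a\|^2+k/2\big)\log m.\tag{8}$$
Since $\Pi_VM(I-P)=0$ and $\|M\|_F^2\le4b$,
$$\mathbb E_\rho\|Mw\|^2\le\|M(\mathbf 1+a)\|^2+R+4.\tag{9}$$

Under $\rho$, each $w_i$ has mean at least $\frac12$ and variance at most $\nu^2$. A standard normal $Z$ satisfies $\mathbb E\max(Z-t,0)^2\le e^{-t^2/2}$ for $t\ge0$. Therefore $\mathbb E_\rho(w_i^+-w_i)^2\le e^{-1/(32\nu^2)}=m^{-2}$, and
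$$\mathbb E_\rho\|M(w^+-w)\|^2\le4b\cdot b/m^2\le4.\tag{10}$$

Apply Lemma B.2 conditionally on the draws and insert (7)–(10). Then average over the draws, using Lemma 3.2 and $\mathbb ER\le br^2$. This gives
$$\lambda_j^2\,\mathbb E\|\theta_j-x_j\|^2\lesssim\frac k{b_j^2}+\frac{r^2}{b_j}+j^2\sigma^2k\log m\lesssim j^4\alpha^2.\tag{11}$$

**All rounds.** Set $x_0=\theta_*$. By the definition of $x_j$,
$$L(x_j)-L(x_{j-1})\le\tfrac{\lambda_j}2\|x_{j-1}-\theta_{j-1}\|^2.$$
Also $L(\theta_J)-L(x_J)\le\|\theta_J-x_J\|$. Summing and using (11),
$$\mathbb EL(\theta_J)-L(\theta_*)\lesssim\alpha+\alpha\sum_jj^44^{-j}+J^24^{-J}\lesssim\alpha+\frac1m\lesssim\alpha.\qquad∎$$

### B.4 Proof of Theorem 4.1

We use fingerprinting (Bun et al., 2014) with a beta prior (Steinke & Ullman, 2017). Public and private records are treated separately, as in Ullah et al. (2024). Tightly clustered hard instances also appear in Peter et al. (2024).

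Assume $m\le n/1152$ and $\delta\le r^2/(8000n)$. Let $\theta$ be the algorithm's output. If the records sum to $S$, the excess risk is $(\|S\|-\langle\theta,S\rangle)/n$.

**Clusters.** A cluster with parameters $(s,d,\omega)$ consists of $s$ records on a block of $d$ coordinates. Draw $q_1,\dots,q_d$ independently from $\mathrm{Beta}(\omega/2,\omega/2)$, and define the center by $\mu_l=(2q_l-1)/\sqrt d$. Given $\mu$, the records have independent entries $\pm1/\sqrt d$ and mean $\mu$. Records outside all clusters are zero.

For the sum $S$ of a cluster, the beta-binomial formulas give
$$\mathbb E[\mu\mid\text{records}]=\frac S{s+\omega},\qquad\mathbb E\|z_i-\mu\|^2=\frac\omega{\omega+1},\qquad v^2:=\mathbb E\|S\|^2=\frac{s(s+\omega)}{\omega+1}.$$
Given the data, the output is independent of $\mu$. Hence, for each fixed $\mathcal I$,
$$\mathbb E\langle\theta,S\rangle=\frac{s+\omega}\omega\sum_{i\text{ in the cluster}}\mathbb E\langle\theta,z_i-\mu\rangle.\tag{12}$$

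Every private record of the cluster satisfies
$$\mathbb E\langle\theta,z_i-\mu\rangle\le\gamma:=2\epsilon/\sqrt d+4\delta.\tag{13}$$
To see this, let $\theta'$ be the output after resampling $z_i$ given $\mu$. Put $Z=\langle\theta,z_i-\mu\rangle$ and $Z'=\langle\theta',z_i-\mu\rangle$. Both lie in $[-2,2]$, with $\mathbb EZ'=0$ and $\mathbb E(Z')^2\le1/d$. Privacy gives
$$\Pr[Z>t]\le e^\epsilon\Pr[Z'>t]+\delta,\qquad\Pr[Z<-t]\ge e^{-\epsilon}\Pr[Z'<-t]-\delta.$$
Integrating over $t\in[0,2]$ yields $\mathbb EZ\le\sinh(\epsilon)\,\mathbb E|Z'|+4\delta\le\gamma$.

**Lemma B.3 (One cluster).** Let $d\le p$ and $n/(2m)\le s_0\le n$ be positive integers. Some dataset with at most $s_0$ nonzero records, all supported on the same $d$ coordinates, has expected excess risk
$$\gtrsim\min\Big\{\sqrt{\frac{s_0}{nm}},\ \frac{\sqrt d}{n\epsilon}\Big\}.$$

*Proof.* Take one cluster with $\omega\ge1$, and let $N=\sqrt d\,S_1$ be the rescaled first coordinate of its sum. Then $\mathbb EN^2=v^2$. The second and fourth moments of $2q_1-1$ are $1/(\omega+1)$ and $3/((\omega+1)(\omega+3))$. Expanding the fourth power gives
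$$\mathbb EN^4\le3s^2+\frac{6s^3}{\omega+1}+\frac{3s^4}{(\omega+1)^2}\le9v^4.$$
By Hölder's inequality, $\mathbb E\|S\|\ge\mathbb E|N|\ge v^3/\sqrt{\mathbb EN^4}\ge v/3$.

The cluster contains $sm/n$ anchors in expectation. Their centered sum has expected norm at most $\sqrt{sm/n}$. Since $(s+\omega)/\omega\le2v^2/s$, (12) and (13) give
$$\mathbb E\langle\theta,S\rangle\le2v^2\big(\sqrt{m/(ns)}+\gamma\big).$$
The expected excess risk is therefore at least $v/(6n)$ whenever
$$v\sqrt{m/(ns)}\le\tfrac1{24}\quad\text{and}\quad v\gamma\le\tfrac1{24}.\tag{14}$$

Put $v_0=\frac1{48}\min\{\sqrt{ns_0/m},\,1/\gamma\}$, so that $v_0^2\le s_0^2/2$. There are three cases.

- If $v_0^2>s_0$, take $s=s_0$. As $\omega$ ranges over $[1,\infty)$, $v^2$ ranges over $(s,s(s+1)/2]$. Choose $\omega$ with $v=v_0$. Then (14) holds.
- If $1\le v_0^2\le s_0$, take $s=\omega=\lfloor v_0^2\rfloor$. Then $v_0^2/2\le s\le v^2\le2s\le2v_0^2$, and (14) holds because $m\le n/1152$.
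- If $v_0<1$, use a single nonzero record $\pm e_1$ with a random sign. It is private with probability at least $\frac12$. In that event the two output laws have total variation distance at most $1-e^{-1}+\delta<\frac23$. The excess risk is thus at least $1/(6n)$.

In each case the excess risk is at least $v_0/(9n)$. The claim follows because $n\delta\le1/8$. ∎

**Lemma B.4 (Many clusters).** If $p\ge Ckn^2/r^4$, some $(k,r)$-redundant dataset has expected excess risk at least $\sqrt{\min(k,m)}/(20m)$.

*Proof.* Take $K=\min(k,m)$ independent clusters on disjoint coordinate blocks, with
$$s=\lfloor n/(4m)\rfloor,\qquad\omega=r^2/100,\qquad d=\lceil(4000n/r^2)^2\rceil.$$
Then $Ks\le n/4$ and $\gamma/\omega\le1/(10n)$.

The sum of all records has norm at most $s\sqrt K$ and second moment at least $Ks^2/1.01$. Its expected norm is thus at least $0.99s\sqrt K$.

A given cluster contains an anchor with probability at most $\frac14$. By orthogonality and Jensen's inequality, such clusters contribute at most $s\sqrt K/2$ to the expected inner product with $\theta$. By (12) and (13), the other clusters contribute at most $2Ks^2\gamma/\omega\le s/20$.

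The mean squared distance of the records to the span of the $K$ centers has expectation at most $\omega$. By Markov's inequality, the dataset fails to be $(k,r)$-redundant with probability at most $0.01$. The excess risk never exceeds $2s\sqrt K/n$. Redundant datasets therefore contribute at least
$$(0.99-0.5-0.05-0.02)\frac{s\sqrt K}n\ge\frac{\sqrt K}{20m}$$
to its expectation. ∎

**Combining the bounds.** Lemma B.3 with $d=\min(k,p)$ and $s_0=n$ gives a $(k,0)$-redundant dataset. Its risk is at least a constant times
$$\min\Big\{\frac1{\sqrt m},\ \frac{\sqrt p}{n\epsilon},\ \frac{\sqrt k}{n\epsilon}\Big\}.\tag{15}$$

Suppose $r^2\ge k/m$. Apply Lemma B.3 with $d=p$ and $s_0=\lfloor r^2n\rfloor\ge r^2n/2\ge n/(2m)$. The resulting dataset is $(k,r)$-redundant with $V=\{0\}$, and its risk is $\gtrsim\min\{r/\sqrt m,\sqrt p/(n\epsilon)\}$. Since $\sqrt k/m\le r/\sqrt m$, the larger of this bound and (15) is at least a constant times (2).

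Suppose instead $r^2<k/m$. Then $p\ge Ckn^2/r^4$, and Lemma B.4 gives risk $\gtrsim\min\{\sqrt k/m,1/\sqrt m\}$. Since $r/\sqrt m<\sqrt k/m$, the larger of this bound and (15) is again at least a constant times (2). ∎

### B.5 Proof of Theorem A.1

We first make the weights sparse, using iterated rounding in the style of Beck & Fiala (1981).

**Lemma B.5.** Let $w$ be a probability vector, let $\dim V\le k$, and let $d_i>0$ satisfy $d_i\ge\operatorname{dist}(Y_i,V)$. Put $\bar d=\sum_iw_id_i$. For every integer $s\ge1$, some probability vector $w'$ with at most $s+2k+8$ nonzero entries satisfies
$$\Big\|\sum_i(w_i'-w_i)Y_i\Big\|^2\le2\bar d^{\,2}/s.$$

*Proof.* Start from $w'=w$. Write $q_i=d_iw_i'$, $e=\sum_i(w_i'-w_i)Y_i$ and $Zh=\sum_ih_iY_i/d_i$. Call an index *live* if $0<q_i<\bar d/s$.

While there are $t>2k+8$ live indices, consider the vectors $h$ supported on them that satisfy
$$\sum_ih_i=\sum_ih_i/d_i=\langle h,q\rangle=\langle Zh,e\rangle=0,\qquad\Pi_VZh=0.$$
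They form a space of dimension at least $t/2$. On it, $Z$ agrees with $(I-\Pi_V)Z$, whose columns have norm at most one. By a trace bound, the space contains some $h\ne0$ with $\|Zh\|^2\le2\|h\|^2$.

Move $q$ along $h$ until an index stops being live. This preserves $\sum_iq_i=\bar d$ and $\sum_iw_i'=1$. It increases $\|e\|^2$ by at most twice the increase of $\|q\|^2$.

Every coordinate that moves stays at most $\bar d/s$, so the total increase of $\|q\|^2$ is at most $\bar d^{\,2}/s$. At the end, at most $2k+8$ indices are live and at most $s$ have $q_i\ge\bar d/s$. ∎

Modify Algorithm 3 as follows. Replace $\alpha$ by $\alpha_\kappa$, and set $s=1+\lfloor r/\bar\sigma\rfloor$. Let $\pi$ be uniform on the probability vectors with at most $s+2k+8$ nonzero entries, all multiples of $m^{-2}$. Use $w$ in place of $w^+$. The support of $\pi$ has log-cardinality $O((s+k)\log m)$, and privacy is unchanged.

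In round $j$, define $Y_i$ and $V$ as in Appendix B.3. Write $Q=P_D/\kappa+(1-1/\kappa)Q'$ and mark the draws that come from the first component. For unmarked draws, use any subgradient. The number of marked draws is $B\sim\mathrm{Bin}(b_j,1/\kappa)$, so
$$\mathbb E(B+1)^{-1}\le\kappa/b_j,\qquad\mathbb E(B+1)^{-2}\le2\kappa^2/b_j^2.$$

Condition on the marks. If $B\ge1$, normalizing the weights of Lemma 3.2 gives a probability vector $w$ on the marked draws with $w_i\le3/B$ and $\mathbb E\|\sum_iw_iY_i\|^2\lesssim k/B^2+r^2/B$. Apply Lemma B.5 with $d_i=\operatorname{dist}(Y_i,V)+1/m$, for which $\mathbb E\bar d^{\,2}\le6r^2+2/m^2$. Round the result to a probability vector on the grid without enlarging its support. This changes the weighted sum by at most $2/m$. If $B=0$, any vector in the support of $\pi$ has weighted sum of norm at most 2.

Take $\rho$ to be the point mass at the resulting vector. Lemmas B.1 and B.2 give
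$$\lambda_j^2\,\mathbb E\|\theta_j-x_j\|^2\lesssim\frac{\kappa^2k}{b_j^2}+\frac{\kappa r^2}{b_j}+\frac{r^2}s+j^2\bar\sigma^2(s+k)\lesssim j^4\alpha_\kappa^2.$$
This is (11) with $\alpha_\kappa$ in place of $\alpha$. The last step of Appendix B.3 completes the proof. ∎
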